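# On the Simple Regret of GP-UCB under Polynomial Effective Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang proved that GP-UCB with a Matérn kernel has suboptimal cumulative regret when the product of its exploration coefficient $\beta_t$ and regularization parameter $\rho_t$ grows polynomially. Their bound concerns the average evaluation. We show that the best evaluation can be just as poor. For smoothness $\nu>2$, any dimension $d$, and a class of standard schedules, we construct a smooth objective on which, with probability tending to one, each of the first $T$ evaluations is suboptimal by at least a constant times $\beta_T^{1/2}(\rho_T/T)^{\nu/(2\nu+d)}$. This rate is sharp. The cause is a blind spot beside a corner of the domain, which the algorithm never samples. The blind spot also yields lower bounds for arbitrary recommendation rules. For the Matérn-5/2 kernel in every dimension, the regularization rate that gives the best known cumulative regret puts the minimax simple regret out of reach, however the data are processed.

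## 1. Introduction

In engineering design and hyperparameter tuning, the user of a black-box optimizer keeps one solution and discards the rest. The relevant loss is then the simple regret. For Gaussian process upper confidence bound (GP-UCB) with noisy observations, simple regret is usually bounded by noting that the best evaluation is no worse than the average one. This step looks wasteful. An algorithm that explores too much has a poor average, but one might still expect it to find the optimum.

Wang and Zhang (2023) quantified the cost of excessive exploration through the *effective optimism level* $L_t=\rho_t\beta_t$. Under a uniform confidence assumption, they showed that the cumulative regret of GP-UCB can be as large as
$$T^{\frac{\nu+d}{2\nu+d}}L_T^{\frac{\nu}{2\nu+d}}.$$
Their proof shows that a constant fraction of the evaluations is wasted. It does not exclude that the others locate the maximizer at the minimax rate.

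This paper shows that their bound can be strengthened to hold in every round at once. Put
$$h_t=(\rho_t/t)^{1/(2\nu+d)},\qquad \lambda_t=\beta_t^{1/2}h_t^{\nu}.\tag{1}$$
For $\nu>2$, we construct an objective whose maximum is of order $\lambda_T$, and on which GP-UCB never evaluates a point of positive value. Since
$$\lambda_T=(L_T/T)^{\nu/(2\nu+d)}\,\beta_T^{d/(4\nu+2d)},$$
every evaluation loses at least the average amount found by Wang and Zhang. A matching upper bound shows that the rate cannot be raised further.

We also allow the user to refit the data and recommend an unevaluated point. In one dimension, for $\nu=3/2,5/2,\dots$, every such rule has worst-case error $\Omega(h_T^\nu)$. We prove a weaker bound in all dimensions.

Sections 2 and 3 give the setting and the results. Section 4 builds the hard instances, Section 5 analyzes GP-UCB on them, and Section 6 lists what remains open.

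## 2. Problem Formulation

Let $\mathcal D=[0,1]^d$, and let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathcal D$ of the Matérn kernel
$$\Psi(\mathbf x)=\frac{2^{1-\nu}}{\Gamma(\nu)}(a\|\mathbf x\|)^\nu K_\nu(a\|\mathbf x\|),\qquad a>0.$$
An evaluation of $f\in\mathcal H$ returns $y_t=f(\mathbf x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent $N(0,\sigma_\varepsilon^2)$ variables with $\sigma_\varepsilon>0$. We write $f^\star=\max_{\mathcal D}f$ and fix a norm bound $B>0$.

### 2.1. GP-UCB

Let $\mathbf K_t=(\Psi(\mathbf x_i-\mathbf x_j))_{i,j\le t}$, $\mathbf k_t(\mathbf x)=(\Psi(\mathbf x-\mathbf x_i))_{i\le t}$, and $\mathbf y_t=(y_i)_{i\le t}$. Define
$$\mu_t(\mathbf x;\rho)=\mathbf k_t(\mathbf x)^\top(\mathbf K_t+\rho I)^{-1}\mathbf y_t,\qquad \sigma_t^2(\mathbf x;\rho)=1-\mathbf k_t(\mathbf x)^\top(\mathbf K_t+\rho I)^{-1}\mathbf k_t(\mathbf x).$$
In round $t$, GP-UCB selects a maximizer $\mathbf x_t$ of
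$$U_t=\mu_{t-1}(\cdot\,;\rho_t)+b_t,\qquad b_t=\beta_t^{1/2}\sigma_{t-1}(\cdot\,;\rho_t).\tag{2}$$
Ties are broken by any rule that uses only past data and does not depend on $T$.

### 2.2. Simple Regret in the Frequentist Setting

The regret of the best evaluation is
$$\mathcal S(T;f)=f^\star-\max_{t\le T}f(\mathbf x_t).$$
A *recommendation rule* maps the first $T$ observations, possibly at random, to a point $\hat{\mathbf x}\in\mathcal D$, and its error is $f^\star-f(\hat{\mathbf x})$. When both sampling and recommendation can be designed freely, the minimax error is $T^{-\nu/(2\nu+d)}$ up to logarithms (Scarlett et al. 2017, Vakili et al. 2021).

Without noise, the best evaluation of GP-UCB is nearly optimal (Iwazaki 2025). With noise, upper bounds follow from the cumulative regret analyses of Srinivas et al. (2010), Chowdhury and Gopalan (2017), and Whitehouse et al. (2023). The closest lower bound is that of Wang and Zhang (2023). Xu (2026) obtains linear regret for a specially constructed kernel. Both results concern cumulative regret. We know of no earlier lower bound that separates the simple regret of GP-UCB from the Matérn minimax rate.

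Our construction exploits the attraction of variance-driven rules to the boundary, studied by Swersky (2017) and Bånkestad et al. (2026) and proved for linear models by Doumont et al. (2025). Its classical counterpart is that optimal designs for polynomial regression place mass on an endpoint and leave a gap beside it (Hoel 1958). We prove that such a gap persists along the whole trajectory of GP-UCB.

## 3. Main Results

We use the schedules of Wang and Zhang (2023), with a different restriction on the exponents.

**Assumption 1.** The sequences $\beta_t\ge1$ and $\rho_t>0$ are deterministic, nondecreasing, and independent of $T$. There are $\bar\beta,\bar\rho>0$, $J\ge1$, and $\theta_1,\dots,\theta_4\ge0$ with $\theta_2<1$ such that, for $t\ge3$,
$$1\le\frac{\beta_t}{\bar\beta\,t^{\theta_1}(\log t)^{\theta_3}}\le J,\qquad 1\le\frac{\rho_t}{\bar\rho\,t^{\theta_2}(\log t)^{\theta_4}}\le J.$$

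A constant is *structural* if it depends only on $d$, $\Psi$, $J$, and the $\theta_j$. In particular, it does not depend on $\bar\beta$ or $\bar\rho$. The letters $c$ and $C$ denote positive structural constants that may change from line to line.

**Assumption 2.** For a sufficiently large structural constant $A$, we have $L_t\ge A\sigma_\varepsilon^2h_t^{-d}$ for all large $t$.

The quantity $h_t^{-d}$ is the order of the maximum information gain. Assumption 2 is thus the usual calibration of GP-UCB with a large constant, and it forces $\theta_1+\theta_2>0$. It replaces the uniform confidence assumption of Wang and Zhang. It can be checked from the schedule alone, but it demands more slack than they do.

**Example 1.** Let $\rho_t$ be constant and $\beta_t\asymp t^{d/(2\nu+d)}(\log t)^{\theta_3}$, as in Srinivas et al. (2010) and Chowdhury and Gopalan (2017). Assumption 2 holds if $\theta_3>0$ or $\bar\beta$ is large.

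**Example 2.** Let $\rho_t\asymp t^{d/(2\nu+2d)}$, and let $\beta_t$ be a large constant or of the order of a positive power of $\log t$. Then Assumption 2 holds. This is the regularization rate of Whitehouse et al. (2023), in the horizon-free form used by Wang and Zhang.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that*
$$\nu>2,\qquad \frac{2\nu+d}{2\nu-4}\,\theta_1+\theta_2<1.\tag{3}$$
*Then there are smooth functions $f_T$ with $\|f_T\|_{\mathcal H}\le B$ such that*
$$\lim_{T\to\infty}\mathbb P\Big(\mathcal S(T;f_T)\ge c\,\beta_T^{1/2}(\rho_T/T)^{\nu/(2\nu+d)}\Big)=1.$$

*Proof Sketch.* The objective vanishes on a large region, which absorbs the budget and keeps $\max U_t$ above $c\lambda_t$. Its maximizer lies on an edge of the cube, at a distance of order $\lambda_T^{1/2}$ from a corner. The objective is quadratic along the edge and decreases linearly away from it. Near the corner, GP-UCB samples only on the edge, and its posterior approaches that of quadratic regression on a half-line. In this limit the bonus cannot be stationary at the endpoint, whatever the design. Hence $U_t$ has no maximizer just beside the corner. ∎

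**Theorem 2.** *Suppose that Assumptions 1 and 2 hold. For every sequence of recommendation rules applied to the data of GP-UCB, the worst-case error $\sup_{\|f\|_{\mathcal H}\le B}\mathbb E[f^\star-f(\hat{\mathbf x})]$ is*

*(a) $\Omega\big((\lambda_T\beta_T^{-1/(2\nu-4)})^{\nu/2}\big)$ if (3) holds;*

*(b) $\Omega(h_T^\nu)$ if $d=1$ and $\nu\in\{3/2,5/2,7/2,\dots\}$.*

The following upper bounds, obtained by standard arguments, limit any further improvement.

**Proposition 1.** *Let $\nu>0$. Suppose that Assumptions 1 and 2 hold and that $\beta_t\ge16B^2$ for large $t$. Let $\|f\|_{\mathcal H}\le B$, with maximizer $\mathbf x^\star$. For large $T$, with probability at least $1-C/T$:*

*(a) $\mathcal S(T;f)\le C\lambda_T$;*

*(b) some evaluated point lies within distance $Ch_T$ of $\mathbf x^\star$;*

*(c) if $\rho_T=\Omega(T^{d/(2\nu+2d)})$, a lower confidence bound rule has error $O(h_T^\nu)$.*

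By (a), Theorem 1 is sharp up to a constant. By (c), so is Theorem 2(b) in that range of $\rho_T$, where the optimal error depends on $\rho_T$ and not on $\beta_T$.

Part (b) shows that some condition like (3) is needed. It gives $\mathcal S=O(h_T^\nu)$ for $\nu<1$ and $\mathcal S=O(h_T)$ for $\nu>1$. It also gives $\mathcal S=O(h_T^2)$ when $\nu>2$ and $\nabla f(\mathbf x^\star)=0$, as holds for our instances in dimension one. Condition (3) says exactly that $\lambda_T$ is polynomially smaller than $h_T^2$.

Theorem 1 covers Example 1 for $\nu>2+d/2$ and Example 2 for all $\nu>2$. Up to logarithms, the respective rates are $T^{-(\nu-d/2)/(2\nu+d)}$ and $T^{-\nu/(2\nu+2d)}$.

For Example 2 with $\nu=5/2$, Theorem 2 gives $T^{-5/14}$ when $d=1$ and, up to logarithms, $T^{-25/(40+16d)}$ when $d\ge2$. In every dimension, this is polynomially larger than the minimax rate $T^{-5/(10+2d)}$.

## 4. Construction of Hard Instances

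Below, "for large $t$" refers to a threshold that may depend on the schedule, but not on the objective, the noise values, or $T$. For $3\le s\le t$, Assumption 1 and the inequality $\log t/\log s\le1+\log(t/s)$ give
$$L_s\le C(s/t)^{\theta_1+\theta_2}L_t,\qquad h_s\ge ch_t,\qquad\text{and, under (3),}\quad\lambda_s\ge c\lambda_t.\tag{4}$$
If also $s\ge t/2$, each of $\beta,\rho,h,\lambda$ takes comparable values at $s$ and $t$.

### 4.1. Scaling in the Matérn Space

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals one on $[-1/2,1/2]^d$.

**Lemma 1.** *Let $0<R\le1$.*

*(a) If $\phi\in C_c^\infty(\mathbb R^d)$, then $\|\phi((\cdot-\mathbf x)/R)\|_{\mathcal H}\le C_\phi R^{-\nu}$ for every $\mathbf x$.*

*(b) Let $Q\subset\mathcal D$ be an axis-parallel cube or segment of side $R$. For $u\in\mathcal H$, let $\tilde u$ be $u|_Q$ rescaled to the unit cube or segment. For fixed $0\le\alpha<\nu$, its Hölder norm satisfies*
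$$\|\tilde u\|_{C^\alpha}\le C\big(\sup\nolimits_Q|u|+R^\nu\|u\|_{\mathcal H}\big).$$

*(c) For every design, $\log\det(I+\rho^{-1}\mathbf K_n)\le C(n/\rho)^{d/(2\nu+d)}$.*

These facts are known. For (c) without logarithms, see the account in Ma and Scarlett (2026), who credit Janz and coauthors. We include a short proof.

*Proof.* Part (a) follows by scaling, because $\mathcal H$ is norm-equivalent to $H^{\nu+d/2}(\mathcal D)$ (Wendland 2004, Chapter 10).

For (b), write $u(\mathbf x)=\int e^{i\omega\cdot\mathbf x}g(\omega)q(\omega)\,d\omega$, where $q(\omega)\le C\|\omega\|^{-2\nu-d}$ is the spectral density and $\int|g|^2q=\|u\|_{\mathcal H}^2$. Let $\Pi$ be tensor-product Lagrange interpolation of degree $k=\lceil\nu\rceil$. Applying $I-\Pi$ to a rescaled exponential gives a function of $C^\alpha$ norm at most $C\min\{(R\|\omega\|)^{k+1},(R\|\omega\|)^\alpha\}$. By Cauchy–Schwarz,
$$\|\tilde u-\Pi\tilde u\|_{C^\alpha}\le CR^\nu\|u\|_{\mathcal H}.$$
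Since $\|\Pi\tilde u\|_{C^\alpha}\le C\sup_Q|u|$, part (b) follows.

For (c), apply the last display with $\alpha=0$ on $N^d$ congruent cubes. The evaluation map $\mathcal H\to\mathbb R^n$ is then within squared Hilbert–Schmidt distance $CnN^{-2\nu}$ of a map of rank at most $CN^d$. So the eigenvalues of $\mathbf K_n$ beyond the first $CN^d$ sum to at most $CnN^{-2\nu}$. As the trace is $n$, the $j$th eigenvalue is at most $Cnj^{-1-2\nu/d}$. Bounding $\sum_j\log(1+Cn\rho^{-1}j^{-1-2\nu/d})$ by an integral proves (c). ∎

### 4.2. The Exploration Bonus

Equip $\mathcal H$ with the inner product
$$\langle u,v\rangle_t=\beta_t^{-1}\langle u,v\rangle_{\mathcal H}+L_t^{-1}\sum_{s<t}u(\mathbf x_s)v(\mathbf x_s).$$
The variational formula for the posterior variance (Wang and Zhang 2023, Lemma 2) states that $b_t(\mathbf x)=\sup\{u(\mathbf x):\|u\|_t\le1\}$. Hence there is a function $u_{t,\mathbf x}$ with $\|u_{t,\mathbf x}\|_t=1$ and
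$$v(\mathbf x)=b_t(\mathbf x)\langle u_{t,\mathbf x},v\rangle_t\qquad\text{for all }v\in\mathcal H.\tag{5}$$
Put $e_t=\mu_{t-1}(\cdot\,;\rho_t)-f$ and $g_t=f+e_t+u_{t,\mathbf x_t}$. By (2) and (5),
$$g_t(\mathbf x)\le U_t(\mathbf x)\le U_t(\mathbf x_t)=g_t(\mathbf x_t)\qquad\text{for all }\mathbf x\in\mathcal D.\tag{6}$$
Suppose that $n$ of the points $\mathbf x_1,\dots,\mathbf x_{t-1}$ lie in $\mathbf x+(-R,R)^d$, where $R\le1$. Testing with $\chi((\cdot-\mathbf x)/R)$ gives
$$b_t(\mathbf x)^{-2}\le C\beta_t^{-1}R^{-2\nu}+n/L_t.\tag{7}$$
This is the unresolved-bump estimate of Wang and Zhang.

**Lemma 2.** *For large $t$, with probability at least $1-t^{-2}$,*
$$\|e_t\|_t\le\beta_t^{-1/2}\|f\|_{\mathcal H}+C\sigma_\varepsilon(L_th_t^d)^{-1/2}.$$

*Proof.* Let $k_s=\Psi(\cdot-\mathbf x_s)$, $V=\rho_tI+\sum_{s<t}k_s\otimes k_s$, and $S=\sum_{s<t}\varepsilon_sk_s$. Then $e_t=V^{-1}(S-\rho_tf)$ and $\|u\|_t^2=L_t^{-1}\langle u,Vu\rangle_{\mathcal H}$, so
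$$\|e_t\|_t\le\beta_t^{-1/2}\|f\|_{\mathcal H}+L_t^{-1/2}\|V^{-1/2}S\|_{\mathcal H}.$$
The self-normalized inequality (Abbasi-Yadkori 2013, Corollary 3.5; Whitehouse et al. 2023, Theorem 1) states that, with probability at least $1-p$,
$$\|V^{-1/2}S\|_{\mathcal H}^2\le\sigma_\varepsilon^2\big[\log\det(I+\rho_t^{-1}\mathbf K_{t-1})+2\log(1/p)\big].$$
Take $p=t^{-2}$, and use Lemma 1(c) and $\log t=o(h_t^{-d})$. ∎

Under Assumption 2, the last term in Lemma 2 is at most $CA^{-1/2}$.

**Lemma 3.** *For large $t$:*

*(a) $b_s(\mathbf x_s)\le C\lambda_t$ for some $s\in(t/2,t]$;*

*(b) $b_t(\mathbf x)\ge c\lambda_t$ for some $\mathbf x\in[1/2,1]^d$;*

*(c) if $\|e_s\|_s\le1/2$ for all $s\in(t/2,t]$, then $b_t\le C(\lambda_t+f^\star-f)$ on $\mathcal D$.*

*Proof.* The sequential determinant identity and Lemma 1(c) give
$$\sum_{s\le t}\log\big(1+\sigma_{s-1}^2(\mathbf x_s;\rho_t)/\rho_t\big)=\log\det(I+\rho_t^{-1}\mathbf K_t)\le Ch_t^{-d}.$$
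Some term with $s>t/2$ is at most $Ch_t^{-d}/t=Ch_t^{2\nu}/\rho_t$, which tends to zero. Thus $\sigma_{s-1}(\mathbf x_s;\rho_s)\le\sigma_{s-1}(\mathbf x_s;\rho_t)\le Ch_t^\nu$, proving (a).

The set $[1/2,1]^d$ contains at least $ch_t^{-d}$ disjoint open cubes of side $2h_t$. One of them holds at most $Cth_t^d=CL_t/\lambda_t^2$ evaluations, so (7) proves (b).

For (c), take $s$ from (a). Since $|e_s|\le b_s/2$,
$$f+\tfrac12b_s\le U_s\le U_s(\mathbf x_s)\le f^\star+C\lambda_t.$$
Finally, $\|\cdot\|_s\le C\|\cdot\|_t$ implies $b_t\le Cb_s$. ∎

### 4.3. A Peak beside a Corner

From here through Section 5.3, assume (3) and $\theta_1+\theta_2>0$. Write $\mathbf x=(x,\mathbf z)$ with $\mathbf z\in[0,1]^{d-1}$, and let $|\mathbf z|$ be the sum of the coordinates of $\mathbf z$. The *edge* is the set $\{\mathbf z=0\}$, which is all of $\mathcal D$ if $d=1$. For $0\le w\le1/4$ and $0\le\Delta\le w^2$, define
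$$F_{w,\Delta}(\mathbf x)=\chi(2\mathbf x)\big[\Delta-(x-w)^2-|\mathbf z|\big].\tag{8}$$
This function is smooth, vanishes on $[1/2,1]^d$, and attains its maximum $\Delta$ at $(w,0)$. Its norm in $\mathcal H$ is at most a structural constant $C_F\ge1$.

Define
$$r_t=\tfrac14\beta_t^{-1/(2\nu-4)},\qquad Q_t=[0,r_t]^d,\qquad W_t(\mathbf x)=\lambda_t+x^2+|\mathbf z|.$$
Note that $\chi(2\mathbf x)=1$ on $Q_t$. Condition (3) gives $h_t/r_t\to0$, and
$$\beta_t^{1/2}r_t^\nu=4^{2-\nu}r_t^2,\qquad \lambda_t/r_t^2=4^{2-\nu}(h_t/r_t)^\nu\to0.\tag{9}$$

The following deterministic statement is the core of the paper.

**Proposition 2.** *There is a structural $\delta>0$ with the following property. For every $t_1$ there is a $t_2$, depending only on $t_1$ and the schedule, such that if $t\ge t_2$ and a run of GP-UCB on $F_{w,\Delta}$ satisfies*
$$w\le\delta\sqrt{\lambda_s}\quad\text{and}\quad\|e_s\|_s\le\delta\qquad\text{for all }s\in[t_1,t],\tag{10}$$
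*then $\mathbf x_t$ lies outside*
$$Z_t=\big\{0<x\le\delta\sqrt{\lambda_t},\ \ |\mathbf z|\le\delta\sqrt{\lambda_tr_t}\big\}.$$

Until this is proved, we assume (10) with $\delta$ below a small structural constant. Other constants do not depend on $\delta$, and thresholds for $t$ may depend on $t_1$. We omit the subscript $t$ when it is clear.

For large $t$,
$$b_t\le CW_t\ \text{ on }Q_t,\qquad\text{and}\qquad b_t(\mathbf x_t)\ge cW_t(\mathbf x_t)\ \text{ if }\mathbf x_t\in Q_t.\tag{11}$$
The first bound is Lemma 3(c). For the second, Lemma 3(b) gives $U_t(\mathbf x_t)\ge c\lambda$, so
$$\tfrac32b_t(\mathbf x_t)\ge c\lambda-F_{w,\Delta}(\mathbf x_t)\ge c\lambda-2w^2+x_t^2/2+|\mathbf z_t|,$$
and $w^2\le\delta^2\lambda$.

Fix $\alpha\in(2,\min\{\nu,3\})$.

**Lemma 4.** *For large $t$, every $u$ with $\|u\|_t\le1$ satisfies, on $Q_t$,*
$$\|\nabla u\|\le C,\qquad\|\nabla^2u\|\le C/r,\qquad|\partial_xu|\le C\big(\sqrt\lambda+x+|\mathbf z|/r\big),$$
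$$|\partial_x^2u(x,0)|\le C,\qquad|\partial_x^2u(x,0)-\partial_x^2u(0,0)|\le C(x/r)^{\alpha-2}.$$

*Proof.* By (9), $r^\nu\|u\|_{\mathcal H}\le r^2$. By (11), $|u|\le Cr$ on $Q_t$, and $|u|\le Cr^2$ on the part of the edge in $Q_t$. Lemma 1(b) on these two sets gives all the bounds except the third.

Since $|u|\le C\lambda$ at $(0,0)$ and at $(\sqrt\lambda,0)$, Taylor's formula gives $|\partial_xu(0,0)|\le C\sqrt\lambda$. Integrating the second derivatives, first along the edge and then away from it, gives the third bound. ∎

## 5. Regret Analysis

### 5.1. The Design near the Corner

Let $\pi_t$ be the measure that assigns mass $\lambda_t^2/L_t$ to each evaluation $\mathbf x_s\in Q_t$ with $s<t$.

**Lemma 5.** *For large $t$ and all $M\ge1$, we have $\pi_t\{W_t\ge M\lambda_t\}\le CM^{-2}$.*

*Proof.* Fix a large $n\le t$ and $G\ge\lambda_n$. The set $\{\mathbf x\in Q_n:G\le W_n<2G\}$ lies in a box of side $\min\{\sqrt{2G},r_n\}$ in the $x$ direction and $\min\{2G,r_n\}$ in the other directions. Cut each side into $N$ equal parts. If $s\in(n/2,n]$, then $Q_n\subset Q_s$. By Lemma 4, every $u$ with $\|u\|_s\le1$ varies by at most $CG/N$ on each cell.

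Consider the rounds in $(n/2,n]$ whose evaluations lie in this set and in a given cell, and let $s$ be the last of them. By (11), the function $u=u_{s,\mathbf x_s}$ satisfies $u(\mathbf x_s)\ge cG$. For a large structural $N$, it follows that $u\ge cG/2$ on the cell. Since $\|u\|_s=1$, there are at most $1+CL_n/G^2$ such rounds. The term $1$ can be absorbed, because $L_n\ge1$ and the set is empty unless $G\le C$.

Summing over cells and dyadic values of $G$ gives, for every $G>0$,
$$\#\{s\in(n/2,n]:\mathbf x_s\in Q_n,\ W_n(\mathbf x_s)\ge G\}\le CL_n/G^2.$$
Now sum over $n=\lfloor2^{-j}t\rfloor$. We have $Q_t\subset Q_n$, and (4) gives $W_t\le CW_n$ and $\sum_nL_n\le CL_t$. The initial rounds not covered by this argument are bounded in number, so there are fewer than $L_t$ of them for large $t$. Hence at most $CL_t/G^2$ evaluations in $Q_t$ have $W_t\ge G$. Take $G=M\lambda_t$. ∎

For an affine function $\ell$ on $\mathbb R$, define
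$$v_\ell(\mathbf x)=\lambda\,\ell(x/\sqrt\lambda)\,\chi(\mathbf x/r).$$
This function vanishes on $\mathcal D\setminus Q_t$ and satisfies $v_\ell^2\le C_\ell\lambda W$. By Lemma 1(a) and (9),
$$\beta^{-1/2}\|v_\ell\|_{\mathcal H}\le C_\ell\sqrt\lambda/r.\tag{12}$$
Together with Lemma 5, this gives $\|v_\ell\|_t\le C_\ell$.

The next lemma shows that an evaluation close to the corner lies exactly on the edge.

**Lemma 6.** *For each $M\ge1$ there is $c_M>0$, structural apart from its dependence on $M$, such that the following holds for large $t$. If $x_t^2\le M\lambda_t$ and $|\mathbf z_t|\le c_M\sqrt{\lambda_tr_t}$, then $\mathbf z_t=0$.*

*Proof.* Let $\Lambda=c_M\sqrt{\lambda r}$ with $c_M\le1$, and suppose that $0<|\mathbf z_t|\le\Lambda$. For large $t$, the segment
$$\mathbf p(\tau)=(x_t,\tau\mathbf z_t/|\mathbf z_t|),\qquad0\le\tau\le2\Lambda,$$
lies in $[0,r/2]^d$. Along it, $F_{w,\Delta}$ is affine with slope $-1$. The function $v_1$, given by $\ell\equiv1$, equals $\lambda$ there, so $b(\mathbf p)\ge c\lambda$.

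By (6), $g_t(\mathbf p(\tau))$ has an interior maximum at $\tau=|\mathbf z_t|$. By Lemma 4, its second derivative is bounded in absolute value by $C/r$. With $u=u_{t,\mathbf x_t}$, every point $\mathbf p$ of the segment therefore satisfies
$$b(\mathbf p)-u(\mathbf p)=U_t(\mathbf p)-g_t(\mathbf p)\le g_t(\mathbf x_t)-g_t(\mathbf p)\le Cc_M^2\lambda.$$
By (5), $\|u_{t,\mathbf p}-u\|_t^2=2-2u(\mathbf p)/b(\mathbf p)\le Cc_M^2$. Taking inner products with $v_1$ gives
$$\Big|\frac{\lambda}{b(\mathbf p(0))}-\frac{\lambda}{b(\mathbf p(\Lambda))}\Big|\le Cc_M.$$

The first ratio is at least $c/M$ by (11). Between $\tau=0$ and $\tau=\Lambda$, the objective falls by $\Lambda$, while $e_t$ changes by at most $C\delta\Lambda$ and $g_t$ by at most $C\lambda$. Hence
$$b(\mathbf p(\Lambda))\ge u(\mathbf p(\Lambda))\ge\Lambda/2-CM\lambda.$$
Since $\lambda/\Lambda\to0$, the second ratio tends to zero. This is a contradiction if $c_M$ is a small multiple of $1/M$. ∎

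Fix $M$. If $3\le s<t$ and $W_t(\mathbf x_s)\le M\lambda_t$, then $x_s^2+|\mathbf z_s|\le CM\lambda_s$ by (4). Since $\lambda_s=o(\sqrt{\lambda_sr_s})$, Lemma 6 puts $\mathbf x_s$ on the edge once $s$ exceeds a fixed threshold. As $\lambda_t^2/L_t\to0$, we obtain
$$\pi_t\{W_t\le M\lambda_t,\ \mathbf z\ne0\}\to0\qquad\text{as }t\to\infty,\tag{13}$$
uniformly over runs that satisfy (10).

### 5.2. Proof of Proposition 2

Suppose that the proposition fails for $\delta=1/n$ for every large $n$. For each $n$, there are then a schedule with the given structural parameters, a $t_1$, and arbitrarily large $t$ at which some run satisfies both (10) and $\mathbf x_t\in Z_t$. Choose such a $t$ so large that the preceding lemmas apply and, by (9) and (13),
$$\lambda/r^2\le1/n,\qquad\pi_t\{W\le n\lambda,\ \mathbf z\ne0\}\le1/n.$$
All limits below are taken as $n\to\infty$, along a subsequence. By Lemma 6 with $M=1$, we have $\mathbf z_t=0$ for large $n$.

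*Step 1: The limiting quadratic.* Let $u=u_{t,\mathbf x_t}$. Since $0<x_t<1$, (6) gives $\partial_xg_t(\mathbf x_t)=0$. By (10) and Lemma 4,
$$|\partial_xu(\mathbf x_t)|\le2|x_t-w|+|\partial_xe_t(\mathbf x_t)|\le C\sqrt\lambda/n.$$
The same bound holds at the corner, because $|\partial_x^2u|\le C$ on the edge. Also $u(\mathbf x_t)=b(\mathbf x_t)\in[c\lambda,C\lambda]$ by (11). Taylor's formula and Lemma 4 now give
$$\lambda^{-1}u(\sqrt\lambda X,0)\to P(X)=p_0+p_2X^2,\qquad p_0>0,$$
locally uniformly in $X\ge0$.

*Step 2: The limiting design.* Restrict $\pi_t$ to the edge and express it in the variable $X=x/\sqrt\lambda$. By Lemma 5, these measures converge weakly to a finite measure $\pi$ on $[0,\infty)$.

For a fixed affine $\ell$, both $v_\ell^2/\lambda^2$ and $|uv_\ell|/\lambda^2$ are at most $C_\ell(W/\lambda)^{3/2}$. By Lemma 5, their $\pi_t$-integrals over $\{W>M\lambda\}$ are $O(M^{-1/2})$. On $\{W\le M\lambda\}$, the mass off the edge tends to zero, and the cutoff in $v_\ell$ eventually equals one. By (12), the $\mathcal H$-parts of the inner products vanish. Therefore
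$$\|v_\ell\|_t^2\to\int\ell^2\,d\pi,\qquad\langle u,v_\ell\rangle_t\to\int P\ell\,d\pi=\frac{\ell(0)}{p_0},\qquad\int P^2\,d\pi\le1.\tag{14}$$
The equality follows from (5), and the last inequality from $\|u\|_t=1$. Moreover, for fixed $X$ and large $n$, (11) gives
$$\lambda^{-1}|v(\sqrt\lambda X,0)|\le C(1+X^2)\|v\|_t\qquad\text{for all }v\in\mathcal H.\tag{15}$$

*Step 3: The contradiction.* Suppose first that $p_2\ge0$, and take $\ell(X)=X$. Then $\int XP\,d\pi=0$ and $P>0$, so $\pi$ has no mass on $(0,\infty)$. Hence $\|v_\ell\|_t\to0$, which contradicts (15) at $X=1$.

Suppose next that $p_2<0$. Write $P(X)=p_0(1-X/\zeta)(1+X/\zeta)$ with $\zeta>0$, and take $\ell(X)=p_0(1-X/\zeta)$. Then $|\ell|\le|P|$ on $[0,\infty)$, so (14) gives
$$\|u-v_\ell\|_t^2\to1-2+\int\ell^2\,d\pi\le0.$$
By (15), $P=\ell$, which is impossible because $p_2\ne0$. ∎

### 5.3. Proofs of Theorems 1 and 2(a)

Take $\delta\le1$ from Proposition 2, and let $\kappa=\min\{B,\delta\}/(2C_F)$. We run GP-UCB on $f=\kappa F_{w,\Delta}$, so that $\|f\|_{\mathcal H}\le\min\{B,\delta\}/2$. For a large structural $A$, Lemma 2 gives $\mathbb P(\|e_t\|_t>\delta)\le t^{-2}$ for large $t$.

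Dividing the observations by $\kappa$ turns this run into a run on $F_{w,\Delta}$ with exploration coefficient $\beta_t/\kappa^2$. The evaluated points, the values $\|e_t\|_t$, and the structural constants are unchanged. We mark quantities of the new schedule by primes, so that $\lambda_t'=\lambda_t/\kappa$.

Set $w=c_0\sqrt{\lambda_T'}$, which tends to zero. By (4), a small structural $c_0$ ensures that $2w\le\delta\sqrt{\lambda'_t}$ for $3\le t\le T$. Hence
$$Z=\big\{0<x\le2w,\ \ |\mathbf z|\le2w\sqrt{r_T'}\big\}$$
is contained in $Z_t'$ for all these $t$. We claim that, uniformly in $\Delta\in[0,w^2]$,
$$\mathbb P(\mathbf x_t\in Z\text{ for some }t\le T)\to0.\tag{16}$$

Fix a large $t_1$. Condition (10) holds up to time $T$ except on an event of probability at most $1/(t_1-1)$. When it holds, Proposition 2 excludes all rounds $t\ge t_2$.

For the rounds $t<t_2$, compare $f$ with the fixed objective $\kappa F_{0,0}$. The two differ by $O(w)$ uniformly. The laws of the first $t_2$ rounds thus have Kullback–Leibler divergence $O(t_2w^2/\sigma_\varepsilon^2)$, and their total variation distance tends to zero. Under the fixed objective, the events $\{0<x_t\le2w\text{ for some }t<t_2\}$ decrease to the empty set as $w\downarrow0$. The limit superior in (16) is therefore at most $1/(t_1-1)$. Letting $t_1\to\infty$ proves the claim.

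*Proof of Theorem 1.* Take $\Delta=w^2$. If $f(\mathbf x)>0$, then $(x-w)^2+|\mathbf z|<w^2$. For large $T$, this implies $\mathbf x\in Z$, since $w\le\sqrt{r_T'}$ by (9). By (16), with probability tending to one, $f(\mathbf x_t)\le0$ for all $t\le T$. On the other hand, $f^\star=\kappa w^2=c_0^2\lambda_T$. ∎

*Proof of Theorem 2(a).* Take $\Delta=0$, so that $f\le0$ and $f(w,0)=0$. Let $R=w\sqrt{r_T'}/d$ and
$$\phi(\mathbf x)=H\chi\big((\mathbf x-(w,0))/R\big),\qquad H=cBR^\nu.$$
Then $\phi$ vanishes on $\mathcal D\setminus Z$, and $\|f\pm\phi\|_{\mathcal H}\le B$ by Lemma 1(a).

Couple the runs on $f$ and $f\pm\phi$ by using the same noise and the same internal randomness. If the run on $f$ avoids $Z$, all three runs coincide and produce the same $\hat{\mathbf x}$. We have $\max(f+\phi)=H$ and $\max(f-\phi)=0$, so the errors on these two objectives sum to $H-2f(\hat{\mathbf x})\ge H$. By (16), one of the two expected errors is at least $H/4$ for large $T$. Finally, $H\asymp(\lambda_Tr_T)^{\nu/2}$. ∎

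### 5.4. Proof of Theorem 2(b)

Let $d=1$ and $\nu=m-1/2$ with an integer $m\ge2$. We show that the zero objective has a blind spot of width of order $h_t$. The tool is the sign-counting argument from the theory of total positivity (Karlin 1968).

**Lemma 7.** *For any design, let $u_0=u_{t,0}$. Then $e^{-ax}u_0(x)$ is convex from $0$ up to the first positive zero of $u_0$.*

*Proof.* By (5) and the reproducing property,
$$u_0=\frac{\beta}{b(0)}\Psi-\frac1\rho\sum_{s<t}u_0(x_s)\Psi(\cdot-x_s).$$
Collecting terms, $u_0=\sum_{i=0}^n\gamma_i\Psi(\cdot-\xi_i)$, where $0=\xi_0<\dots<\xi_n$ and $\gamma_iu_0(\xi_i)<0$ for $i\ge1$. This formula extends $u_0$ to $\mathbb R$. Since $\sum_i\gamma_iu_0(\xi_i)=\|u_0\|_{\mathcal H}^2>0$ and $u_0(0)>0$, we have $\gamma_0>0$.

Let $D$ denote differentiation. The spectral density is proportional to $(a^2+\omega^2)^{-m}$. Hence $(a-D)^m(a+D)^mu_0$ is a positive multiple of the signed measure with masses $\gamma_i$ at $\xi_i$.

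Say that $v$ *displays* an alternating sign sequence $(\epsilon_1,\dots,\epsilon_j)$ if $\epsilon_iv(\tau_i)>0$ at some continuity points $\tau_1<\dots<\tau_j$. Let such a $v$ be bounded and piecewise smooth. The increment of $e^{-ax}v$ over $(\tau_i,\tau_{i+1})$ has sign $-\epsilon_i$, where $\tau_{j+1}=\infty$. Hence $(a-D)v=-e^{ax}D(e^{-ax}v)$ displays the same sequence to the right of $\tau_1$. By reflection, $(a+D)v$ also displays it. If the result is a sum of point masses, its masses display the sequence.

Put $G=(a-D)^2u_0$, which is continuous. Applying the remaining $2m-2$ factors shows that every sequence displayed by $G$ is displayed by $(\gamma_0,\dots,\gamma_n)$.

Let $k$ be the greatest length of an alternating subsequence of $(\gamma_i)$, and choose one that starts with $\gamma_0$. At its third, fourth, and later nodes, $u_0$ has signs $-,+,\dots$. These nodes therefore lie beyond the first positive zero of $u_0$.

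Suppose that $G(\tau)<0$ at some $\tau\ge0$ before that zero. Starting at $\tau$, the function $u_0$ displays a sequence $(+,-,\dots)$ of length $\max\{k-1,1\}$. So $G$ displays this sequence to the right of $\tau$, and hence displays a sequence $(-,+,\dots)$ of length at least $k$. Then so does $(\gamma_i)$, and prepending $\gamma_0>0$ contradicts the choice of $k$. Thus $(e^{-ax}u_0)''=e^{-ax}G\ge0$ before the first zero. ∎

Run GP-UCB on $f=0$. We claim that there is a structural $\delta>0$ such that, for large $t$,
$$\|e_s\|_s\le\delta\ \text{ for all }s\in(t/2,t]\quad\Longrightarrow\quad x_t\notin(0,\delta h_t].\tag{17}$$

Suppose that $0<x_t\le\delta h$. By Lemma 3, $b\le C\lambda$ on $[0,1]$ and $\frac32b(x_t)\ge U_t(x_t)\ge c\lambda$. By Lemma 1(b),
$$\|v(h\,\cdot)\|_{C^{5/4}[0,1]}\le C\lambda\|v\|_t\qquad\text{for all }v\in\mathcal H.$$
The evaluation functionals at $0$ and $x_t$ thus differ by at most $C\delta\lambda$ in norm. It follows that $b(0)\ge c\lambda$ and $\|u_0-u_{t,x_t}\|_t\le C\delta$. By (6), $u_{t,x_t}'(x_t)=-e_t'(x_t)$. Combining these facts with the last display gives
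$$|u_0'(0)|\le C\delta^{1/4}\lambda/h.$$

Fix $M$. The tangent to $e^{-ax}u_0$ at $0$ has height $b(0)$ and slope at least $-C(\delta^{1/4}+h)\lambda/h$. For small $\delta$ and large $t$, it stays above $b(0)/2$ on $[0,Mh]$. Lemma 7 then gives $u_0\ge c\lambda$ on this interval. Since $\|u_0\|_t=1$, the interval contains at most $CL/\lambda^2$ earlier evaluations, with $C$ independent of $M$.

On the other hand, apply (7) with $R=M_0h$ for a large structural $M_0$. Since $b\le C\lambda$, each open subinterval of $[0,1]$ of length $2M_0h$ contains at least $cL/\lambda^2$ earlier evaluations. A large structural $M$ gives a contradiction, proving (17).

By (4), a set $Z=(0,ch_T]$ is contained in $(0,\delta h_t]$ for all $3\le t\le T$. Lemma 2 and (17) exclude late visits to $Z$, up to an arbitrarily small probability. Any fixed number of early rounds avoids $Z$ with probability tending to one, because the objective is fixed and $h_T\to0$. So (16) holds. The proof of Theorem 2(a) now applies with $f=0$ and a bump $\phi$ supported in $Z$, of height $cBh_T^\nu$. ∎

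### 5.5. Proof of Proposition 1

With probability at least $1-C/T$, the bound of Lemma 2 holds for all $s\in(T/2,T]$, and then $\|e_s\|_s\le1/2$ for these $s$. The round $s$ in Lemma 3(a) satisfies
$$f^\star\le U_s(\mathbf x_s)\le f(\mathbf x_s)+C\lambda_T,$$
which proves (a).

Lemma 3(c) gives $\sigma_{T-1}(\mathbf x^\star;\rho_T)\le Ch_T^\nu$. Together with (7) for $n=0$, this proves (b).

In case (c), $\rho_Th_T^d$ is bounded below. Lemma 2 then gives $|e_T|\le B'\sigma_{T-1}(\cdot\,;\rho_T)$ for a constant $B'$ independent of $T$ and $f$. A maximizer of $\mu_{T-1}-B'\sigma_{T-1}$ has error at most $2B'\sigma_{T-1}(\mathbf x^\star;\rho_T)=O(h_T^\nu)$. ∎

## 6. Conclusion

For smooth Matérn kernels, the cost of polynomial effective optimism is not confined to exploratory rounds. In the worst case, GP-UCB pays it in every round, and its best evaluation has regret of exact order $\beta_T^{1/2}(\rho_T/T)^{\nu/(2\nu+d)}$. With polynomial regularization, the data may also lack the information needed for an optimal recommendation.

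Several questions remain. We have the sharp rate for arbitrary recommendation rules only in one dimension and for half-integer smoothness. Our maximizers approach the boundary as $T$ grows, so objectives maximized well inside the domain may behave better. The constant $A$ comes from a compactness argument and is not explicit. Schedules that depend on the horizon are not covered.
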